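# Undiscounted Classification Fields: The Worst-Case Length of a Branch in Every $\ell^p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification field is an infinite hierarchy of nested Voronoi cells in $\mathbb R^d$. Li et al. proved that its finite truncations converge exponentially fast in a metric that multiplies the Hausdorff distance between a parent cell and its child by an exponentially small discount. We determine how far this discount can be weakened. Fix $d\ge2$, the branching factor, the scale and the $\ell^p$ norm. Over all admissible fields, the largest undiscounted length of a branch of depth $L$ has order $1$ for $p\in\{1,\infty\}$ and $L^{1-2/d}$ for $p=2$. For every other $p$ it has order $L^{1-1/(d-1)}$ if $d\ge3$, and $\log L$ if $d=2$. We deduce exactly which polynomial discounts preserve convergence for all admissible fields, with matching worst-case rates. Both polynomial exponents are one dimension better than the standard bounds for nested convex sets and nested compact sets. For $p=2$, $d\ge3$ and small scale, the lower bounds are attained by Lipschitz generators with well-separated clusters.

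## 1 Introduction

A classification field [1] refines each cluster into $K$ Voronoi cells, whose centres at level $n$ lie within $O(s^n)$ of the parent centre. The centres converge exponentially fast. The cells can behave quite differently, because a bisector between two nearby centres may cut a cell far away from both.

The convergence theorem of [1] gives a level-$n$ edge the length $s^{n-1}\Delta_n$, where $\Delta_n$ is the Hausdorff distance between the parent and child cells. Its proof bounds $\Delta_n$ by the diameter of the root cell. All of the decay therefore comes from the discount $s^{n-1}$, which also hides any large change in a deep cluster. This raises a question:

> *How far do the clusters themselves move, and how much discounting does the convergence theorem need?*

We answer it for all $d,K\ge2$, $0<s<1$ and $1\le p\le\infty$. The discount $n^{-\nu}$ suffices for every admissible field exactly when $\nu$ exceeds a threshold $\theta$. The threshold is independent of $K$ and $s$. For $d\ge3$ it is discontinuous in $p$: in $\mathbb R^3$ it equals $0$ for $p\in\{1,\infty\}$, $1/3$ for $p=2$, and $1/2$ otherwise.

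The reason is that deep bisectors on a branch all pass close to its limit centre. A thick cell is then cut along rays from that point, while a thin cell is close to a hypersurface. Either way, only $d-1$ dimensions are available. Euclidean bisectors can only shave caps from a thin cell. For $1<p<\infty$, $p\neq 2$, curved bisectors can cut notches or holes in it.

We make three contributions. First, we bound the variation of the cells along every branch of every admissible field. Second, we construct fields that attain the resulting length bounds, which settles the convergence problem for polynomial discounts. Third, we show that for $p=2$, $d\ge 3$ and small $s$, the Lipschitz parametrization of [1] does not improve the answer.

## 2 Related Work

**Classification fields.** The model and the truncation bound $O(s^L)$ are due to Li et al. [1, Theorem 4.1]. We know of no earlier study of the cell metric with a weaker discount.

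**Nested sets.** Packing shows that a nested sequence of compact subsets of the unit ball makes $O(\delta^{-d})$ Hausdorff steps larger than $\delta$. Its first $L$ steps thus have length $O(L^{1-1/d})$. For convex sets, the cap estimates familiar from polytope approximation [2, 3] give $O(L^{1-2/(d+1)})$. We include that argument as Lemma A.1(a) and claim no novelty for it. Nested planar convex sets can have infinite length, by a construction of Torralba used by Bolte et al. [4]. We show that this cannot happen in a planar Euclidean field. Shaving successive layers of caps, as in that construction, is the idea behind our Euclidean lower bound; our task is to realize it inside an admissible field. Nested convex body chasing [5] concerns the length of a sequence of points selected from the sets, which can be kept bounded in each fixed dimension.

**Voronoi geometry in normed spaces.** Reem [6] proves Hausdorff stability of Voronoi cells in uniformly convex spaces when the sites are uniformly separated. Here the separation tends to zero and the cuts accumulate. Icking et al. [7] showed that non-Euclidean bisectors in $\mathbb R^3$ can meet in ways that planes cannot. Conroy et al. [8] use points at geometrically decreasing scales to build long self-approaching sequences in $\ell^p$, $p\ne2$. These results do not concern the variation of nested cells.

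## 3 Discounted Hierarchies

Fix $d,K\ge2$, $0<s<1$ and $1\le p\le\infty$. We write $|\cdot|$ for the Euclidean norm and $B(z,t)$ for its closed balls. Unsubscripted $c,C$ and all implied constants are positive and depend only on $(d,p,K,s)$.

### 3.1 Generators and Cells

Following [1], a *classification field generator* is a map $r:\mathbb R^d\to(\mathbb R^d)^K$ with
$$0<\lambda_{\min}\le|r_k(x)|\le\lambda_{\max},\qquad |r_k(x)-r_{k'}(x)|\ge s_{\rm sep}>0\quad(k\ne k').$$
Continuity is not assumed. Start from a root $x_\varnothing$ and the closed $\ell^p$ ball $C_\varnothing$ of radius $\lambda_{\max}$ about it. For words $\alpha$ over $\{1,\dots,K\}$, set
$$x_{\alpha k}=x_\alpha+s^{|\alpha|+1}r_k(x_\alpha),\qquad C_{\alpha k}=\{z\in C_\alpha:\|z-x_{\alpha k}\|_p\le\|z-x_{\alpha k'}\|_p\ \text{for all }k'\}.$$
The field is *admissible* if the bounds on $r$ hold at all centres and all cells are nonempty.

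Dilation changes $\lambda_{\max}$ and all distances by the same factor. We state results for $\lambda_{\max}=1$. In constructions we take $\lambda_{\max}$ to be a large constant and leave the final dilation implicit.

### 3.2 Edge Weights

A *branch* is an infinite word $\omega$. Let $C_n$ be the cell of its prefix of length $n$, and put
$$\Delta_n=d_H(C_{n-1},C_n),\qquad N(\delta)=\#\{n:\Delta_n>\delta\}.$$
We use the Euclidean Hausdorff distance. The $\ell^p$ version in [1] differs by a bounded factor.

Given a discount $(w_n)$, give each level-$n$ edge the length $w_n\Delta_n$. As in [1], identify vertices with the same centre and cell, take shortest-path distances, and complete. Points at distance zero are identified. Call the result $X$, and let $Y_L\subset X$ be the set of vertices of depth at most $L$. Following ancestors gives
$$d_H(Y_L,X)\le\sup_\omega\sum_{n>L}w_n\Delta_n.\tag{1}$$
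Equality holds if all centres are distinct, since the graph is then a tree. The metric of [1] has $w_n=s^{n-1}$. We write $X_\nu$ when $w_n=n^{-\nu}$.

## 4 Theoretical Guarantees

Define the threshold $\theta$ and the growth function $\Lambda$ as follows.

| Norm and dimension | $\theta$ | $\Lambda(L)$ |
|---|---|---|
| $p\in\{1,\infty\}$ | $0$ | $1$ |
| $p=2$ | $1-2/d$ | $L^\theta$ |
| other $p$, $d\ge3$ | $1-1/(d-1)$ | $L^\theta$ |
| other $p$, $d=2$ | $0$ | $\log L$ |

**Theorem 4.1 (Sharp length and discount threshold).** *Let $d,K\ge2$, $0<s<1$, $1\le p\le\infty$ and $L\ge2$. Suprema range over all admissible fields with these parameters, and in (a) also over branches.*

*(a) $\sup\sum_{n\le L}\Delta_n\asymp\Lambda(L)$.*

*(b) If $\nu>\theta$, then every $X_\nu$ is compact, and $\sup d_H(Y_L,X_\nu)\asymp L^{-\nu}\Lambda(L)$.*

*(c) If $0\le\nu\le\theta$, there is an admissible field for which $X_\nu$ is not compact and the truncations do not converge to it. If $\Lambda$ is unbounded, $X_\nu$ can have infinite diameter.*

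The upper bounds follow from estimates on an entire infinite branch.

**Theorem 4.2 (Variation of the cells).** *Along every branch of every admissible field, the following hold for $0<\delta\le1/2$.*

*(i) If $p\in\{1,\infty\}$, then $N(\delta)\le C\log^d(1/\delta)$.*

*(ii) If $p=2$, then $\sum_{n\ge1}\Delta_n^{d/2}\le C$.*

*(iii) If $1<p<\infty$, then $N(\delta)\le C\delta^{1-d}$.*

The Euclidean obstruction persists for regular generators.

**Theorem 4.3 (Lipschitz extremal fields).** *Let $p=2$, $d\ge3$ and $s\le1/(10K)$. The lower bounds in Theorem 4.1(a,b) for large $L$, and the infinite diameter in (c), are attained by $C$-Lipschitz generators of the form in [1, Propositions 3.2 and B.1]. In these fields every level-$n$ cell contains the ball of radius $cs^n$ about its own centre.*

Appendix A proves Theorem 4.2. Appendix B constructs the extremal fields, and Appendix C proves Theorems 4.1 and 4.3. Lemma B.2 also shows that the rate $s^L$ of [1] is sharp for the original discount.

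## 5 Conclusion

An exponential discount is never needed for convergence, but some discount always is. Without one, branch lengths are uniformly bounded exactly for $p\in\{1,\infty\}$ and for the Euclidean plane.

These results concern the worst branch of the worst field. We do not claim continuity of the extremal generators outside Theorem 4.3. We leave open whether continuity lowers the threshold for $p\neq2$, and whether smoothness beyond Lipschitz lowers it for $p=2$.

## A Proof of Theorem 4.2

Translate so that the centres on the branch converge to $0$. The *sites* of level $n$ are the centre $a_n$ on the branch and its siblings. With $R=\sqrt d+2/(1-s)$, they lie in $B(0,Rs^n)$, and $C_0\subset B(0,R)$.

Whenever $\Delta_n>\delta$, choose a *witness* $z_n\in C_{n-1}$ with $\operatorname{dist}(z_n,C_n)>\delta$. Later witnesses belong to $C_n$, so the witnesses are $\delta$-separated.

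### A.1 Polyhedral Norms

We use Hoffman's bound [9]. For each matrix $G$ there is a constant $H_G$ such that, whenever $\{x:Gx\le h\}$ is nonempty, its distance from any $z$ is at most $H_G\|(Gz-h)_+\|_\infty$.

*Proof of (i).* Write the norm as the maximum of a finite symmetric set of linear forms, and let $\mathcal G$ be the set of their nonzero differences. The root constraint, and the constraint at each level $n$, depends only on the signs of $O(1)$ functions $g(z)-t$ with $g\in\mathcal G$ and $|t|\le Cs^n$.

Given $m\ge1$, let $\tau=Cs^m$ bound all these $|t|$ at levels above $m$. Form the arrangement of the hyperplanes from levels $0,\dots,m$ and the hyperplanes $g=\pm\tau$, $g\in\mathcal G$. It has $O(m^d)$ relatively open faces, and $C_m$ is a union of faces.

Suppose that witnesses $z_n,z_{n'}$ with $m<n<n'$ lie in one face $P$. Let $\mathcal G_0$ consist of the forms with $|g|\le\tau$ on $P$. For the other forms, all signs at levels above $m$ are constant on $P$. Hence every $x\in P$ with $g(x)=g(z_{n'})$ for all $g\in\mathcal G_0$ lies in $C_n$. Passing to limits along segments from $z_{n'}$ gives
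$$\{x\in\overline P:g(x)=g(z_{n'})\text{ for all }g\in\mathcal G_0\}\subset C_n.$$
This nonempty polyhedron is defined by a matrix with distinct rows from $\mathcal G$, and there are finitely many such matrices. The point $z_n$ violates its inequalities by at most $2\tau$. Thus $\operatorname{dist}(z_n,C_n)=O(s^m)$.

For a suitable $m=O(\log(1/\delta))$ this contradicts the choice of $z_n$. Therefore $N(\delta)\le m+O(m^d)$. ∎

### A.2 The Euclidean Norm

Put $V(A)=\operatorname{vol}(A+B(0,1))$.

**Lemma A.1 (Cost of a cut).** *Let $A'\subset A\subset B(0,R)\subset\mathbb R^m$, $1\le m\le d$, be nonempty compact convex sets with $\delta=d_H(A,A')>0$.*

*(a) $V(A)-V(A')\ge c\delta^{(m+1)/2}$.*

*(b) Suppose $A'=A\cap\{\langle e,\cdot\rangle\le b\}$ with $|e|=1$. Then either $V(A)-V(A')\ge c\delta^{m/2}$, or some $z\in A$ has $\langle e,z\rangle=b+\delta$.*

*Proof.* Let $z\in A$ be farthest from $A'$, and translate its nearest point in $A'$ to the origin. Then $z=\delta u$ with $|u|=1$, and $\langle u,x\rangle\le0$ on $A'$. Put $h=\min(\delta,1/2)\ge c\delta$. The cap $\{z+\xi:|\xi|\le1,\ \langle u,\xi\rangle>1-h\}$ misses $A'+B(0,1)$. This proves (a).

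In (b), the origin lies on the cutting hyperplane, since otherwise we could move it towards $z$ within $A'$. Thus $b=0$ in these coordinates, and $\langle e,u\rangle>0$. If $e=u$, the second alternative holds.

Otherwise $e'=\langle e,u\rangle u-e$ is nonzero and orthogonal to $u$. For $x\in A'$, the segment $[x,z]$ meets the hyperplane in a point of $A'$ that is a positive multiple of $\langle e,u\rangle x-\langle e,x\rangle u$. Taking the inner product with $u$ gives $\langle e',x\rangle\le0$.

Choose orthonormal coordinates whose first two axes point along $u$ and $e'$, so that $A'\subset\{x_1\le0,\ x_2\le0\}$. Consider the points $z+\xi$ with
$$\xi_1\ge\tfrac12,\qquad\xi_2\ge0,\qquad1-h<\xi_1^2+\xi_2^2\le1-\tfrac h2,\qquad\sum_{i\ge3}\xi_i^2\le\tfrac h2.$$
They lie in $A+B(0,1)$. Their squared distance from $A'$ is at least $(\xi_1+\delta)^2+\xi_2^2>1$. They fill a volume of at least $ch\cdot h^{(m-2)/2}$. ∎

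*Proof of (ii).* Apply the $K-1$ half-space cuts of each level one at a time. By the triangle inequality it suffices to bound $\sum\delta^{d/2}$ over these cuts $A\to A'$, where $\delta=d_H(A,A')$. A cut at level $n$ has $|b|\le Rs^n$.

Cuts with $\delta\le8Rs^n$ contribute a geometric series. Cuts satisfying the first alternative of Lemma A.1(b) contribute $O(1)$, since $V$ telescopes. Each remaining cut has $|b|\le\delta/8$ and a point $z\in A$ with $\langle e,z\rangle\ge7\delta/8$.

Choose $j\in\mathbb Z$ with $2^j\le\|z\|_\infty<2^{j+1}$. Then $\delta\le C2^j$, and $z^*=2^jz/\|z\|_\infty$ lies on a facet $Q$ of $[-2^j,2^j]^d$. Charge the cut to $Q$. Writing $\widehat A=\operatorname{conv}(A\cup\{0\})$, we have
$$z^*\in\widehat A\cap Q,\qquad\langle e,z^*\rangle\ge\tfrac7{16}\delta,\qquad\widehat{A'}\subset\{\langle e,\cdot\rangle\le\tfrac18\delta\}.$$
So the cut either empties the slice $\widehat A\cap Q$ or moves it by at least $\delta/4$.

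For fixed $Q$, the slices are nested convex sets in dimension $d-1$. At most one cut empties them. Lemma A.1(a), applied after scaling by $2^{-j}$, bounds the sum of $\delta^{d/2}$ over the other cuts charged to $Q$. The total charge to $Q$ is therefore $O(2^{jd/2})$. Sum over the $2d$ facets and all $j\le\log_2R$. ∎

### A.3 Smooth Norms

Let $1<p<\infty$. The cells need not be convex, but their boundaries remain small.

**Lemma A.2 (Boundary covering).** *For every $n$ and $0<\delta\le1$, a $\delta$-separated set lying within distance $\delta$ of $\partial C_n$ has $O(\delta^{1-d})$ points.*

*Proof.* The function $\|z-a\|_p^p-\|z-b\|_p^p$ is nondecreasing in $z_i$ if $a_i\le b_i$, and nonincreasing otherwise. Group the constraints by these sign patterns. Then $C_n$ is the intersection of $C_0$ with at most $2^d$ closed sets, each of which is downward closed after reflecting some coordinates.

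The difference of two boundary points of a closed, downward closed set cannot have all coordinates positive. Hence orthogonal projection along $(1,\dots,1)$ is bi-Lipschitz on its boundary, with a constant depending only on $d$. The part of this boundary in $B(0,R)$ is thus covered by $O(\delta^{1-d})$ balls of radius $\delta$. So is $\partial C_0$, and the claim follows. ∎

*Proof of (iii).* Let $J(z)_i=\operatorname{sgn}(z_i)|z_i|^{p-1}$. On bounded sets, $J$ and $J^{-1}$ are Hölder with exponent $\kappa=\min(p-1,1/(p-1))$. For a sibling $b$ of $a_n$, put $u=(b-a_n)/|b-a_n|$. The mean value theorem gives, on $B(0,R)$,
$$\frac{\|z-a_n\|_p^p-\|z-b\|_p^p}{p|b-a_n|}=\langle u,Jz\rangle+O(s^{\kappa n}).$$
Set $\eta=\delta^M$ for a sufficiently large constant $M$. Choose $m=O(\log(1/\delta))$ so that the error is at most $\eta$ at all levels above $m$. For $n>m$, let $\mathcal U_n$ be the set of vectors $u$ from levels $m+1,\dots,n$, and let $f_n(y)=\max_{u\in\mathcal U_n}\langle u,y\rangle$. Then
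$$\{z\in C_m:f_n(Jz)\le-\eta\}\subset C_n\subset\{z:f_n(Jz)\le\eta\}.\tag{2}$$
Let $n_1\le\infty$ be the first $n>m$ for which $\operatorname{conv}\mathcal U_n$ meets $B(0,\sqrt\eta)$.

*Thin cells: $n>n_1$.* By Carathéodory's theorem, some convex combination of at most $d+1$ vectors of $\mathcal U_{n_1}$ has norm at most $\sqrt\eta$. One of them, $u$, has weight at least $1/(d+1)$. By (2), $\langle u,Jz\rangle\ge-C\sqrt\eta$ for every $z\in C_{n_1}$.

Consequently $J^{-1}(Jz+(C+2)\sqrt\eta\,u)$ lies outside $C_{n_1}$. Its distance from $z$ is $O(\eta^{\kappa/2})<\delta$. So all of $C_{n_1}$ is within $\delta$ of its boundary, and Lemma A.2 counts these witnesses.

*Thick cells: $m<n<n_1$.* By separation, there is a unit vector $e_n$ with $f_n(e_n)\le-\sqrt\eta$. Discard the $O(\delta^{1-d})$ witnesses within $\delta$ of $\partial C_m\cup\{0\}$.

Suppose that two remaining witnesses $z_n,z_{n'}$, with $n<n'$, have unit directions within $\delta/(2R)$ of each other. Put $x=(|z_n|/|z_{n'}|)z_{n'}$. Then $|x-z_n|\le\delta/2$, and homogeneity gives $f_n(Jx)\le(R/\delta)^{p-1}\eta$. Let
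$$x'=J^{-1}(Jx+\lambda e_n),\qquad\lambda=\bigl(1+(R/\delta)^{p-1}\bigr)\sqrt\eta.$$
Then $f_n(Jx')\le-\eta$ and $|x'-x|=O(\lambda^\kappa)<\delta/2$. Since $B(z_n,\delta)\subset C_m$, (2) gives $x'\in C_n$. This contradicts the choice of $z_n$.

The directions are therefore $\delta/(2R)$-separated, so there are $O(\delta^{1-d})$ of them. At most $m+1$ levels belong to neither case. ∎

## B Extremal Hierarchies

### B.1 Completing a Single Branch

A *spine* consists of a root $a_0$ and, for each $n\ge1$, a list of $K$ sites whose first member is $a_n$. We require all these points to be distinct. The sites of level $n$ must be $cs^n$-separated and at distance $\asymp s^n$ from $a_{n-1}$. A spine determines the cells $C_{1^{n-1}k}$.

**Lemma B.1 (Completion).** *A spine whose cells are all nonempty extends to an admissible field with distinct centres. If $1<p<\infty$ and its cells have nonempty interior, the same can be arranged for every cell of the field.*

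*Proof.* Treat the remaining vertices level by level. Consider one at level $n-1$ with centre $x$, and choose $y$ in its cell. Pick $x^*$ with $|x^*-x|=s^n/2$ and $|x^*-y|\ge s^n/2$. The $\ell^p$ sphere about $y$ through $x^*$ is connected and contains $2y-x^*$. It therefore has points at every distance in $[0,s^n]$ from $x^*$.

Place child $k$ on this sphere, at a distance from $x^*$ between $(2k-1)s^n/(8K)$ and $2ks^n/(8K)$, avoiding the countably many centres already placed. The children are $s^n/(8K)$-separated and lie at distances in $[s^n/4,3s^n/4]$ from $x$. All their cells contain $y$.

As the centres are distinct, these choices define $r$ on them. Elsewhere, give $r$ its value at the root.

For the last assertion, choose $y$ in the interior of the cell. By strict convexity, a point on the open segment from $y$ to a child is strictly closer to that child than to the others. ∎

**Lemma B.2 (Large steps at every depth).** *There is an admissible field with distinct centres such that $d_H(C_{1^L},C_{1^L2})\ge c$ for every $L\ge0$.*

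*Proof.* Take distinct $\ell^p$ unit vectors $u_1=e_1,\ u_2=-e_1,\ u_3,\dots,u_K$, where $e_1$ is the first coordinate vector. Use the root $e_1$ and the sites $s^nu_k$. Every cell of this spine contains $0$, so Lemma B.1 applies. The triangle inequality gives $e_1\in C_{1^L}$, whereas $C_{1^L2}$ misses $B(e_1,1/4)$. ∎

The rest of this appendix proves the following.

**Proposition B.3 (Long branches).** *Suppose $\Lambda$ is unbounded. For every sufficiently large $L$, some admissible field has a branch with $\sum_{L<n\le2L}\Delta_n\ge c\Lambda(L)$. Some admissible field has a branch with $\sum_nn^{-\theta}\Delta_n=\infty$. In these fields all centres are distinct and all cells have nonempty interior.*

Throughout, $\rho_n=\epsilon s^n$. The small constant $\epsilon$ is chosen last, and the constants in the Taylor remainders do not depend on it.

### B.2 Dimension at Least Three

Let $d\ge3$ and $1<p<\infty$. On the positive orthant put
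$$v=(d-1,-1,\dots,-1),\qquad F(z)=\sum_iv_iz_i^{p-1},\qquad\Sigma=\{F=0\}.$$
The cone $\Sigma$ is a smooth hypersurface through $\mathbf 1=(1,\dots,1)$. We will squeeze the cells onto it from alternate sides.

If $p=2$, let $m^0=v+\mathbf 1$. Otherwise let $m^0=\sigma\mathbf 1$, where $\sigma$ is a small nonzero constant with the sign of $p-2$. In both cases $m^0$ and $v$ are linearly independent, and
$$\|m^0-v\|_p<\|m^0+v\|_p.\tag{3}$$
For $p\ne2$, this holds because the $p$-th powers differ by $2p\sigma\bigl((d-1)^{p-1}-(d-1)\bigr)+o(\sigma)>0$.

For $m,\beta\in\mathbb R^d$, define the *profile*
$$g_{m,\beta}(z)=(p-1)\sum_iv_im_iz_i^{p-2}-\sum_i\beta_iz_i^{p-1}.$$

**Lemma B.4 (Prescribing the cuts).** *There are $\eta>0$ and a ball $U$ about $\mathbf 1$ with the following property. Let $|m_n-m^0|\le\eta$ and $|\beta_n|\le C$, and let $\epsilon$ be small enough. Then some spine has cells with nonempty interior, has $U\subset C_0$, and imposes on $U$ the level-$n$ constraint*
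$$(-1)^nF(z)\le\rho_n\bigl(g_{m_n,\beta_n}(z)+O(\rho_n)\bigr).\tag{4}$$

*Proof.* Put $a=m^0-v$ and $b=m^0+v$. Let $y$ be a point of their bisector nearest to $0$, and let $S$ be the $\ell^p$ sphere about $y$ through $a$ and $b$. By (3), $y\ne0$, and $a$ is strictly closer than $b$ throughout $B(0,\sqrt s\,|y|)$.

The form $\langle\mathbf 1,\cdot\rangle$ takes the same value at $a$ and $b$. Its only critical points on $S$ are its unique maximum and unique minimum, so $b$ is not critical. For each sign we can therefore choose $b_3^\pm,\dots,b_K^\pm\in S$ arbitrarily close to $b$ with
$$\pm\langle b_k^\pm-a,\mathbf 1\rangle<0.\tag{5}$$
We choose them so that no two of the points $a,b,b_k^\pm$ are parallel, and so that each of the two lists $(a,b,b_3^\pm,\dots,b_K^\pm)$ has these properties:

1. The first site is strictly closest throughout $B(0,\sqrt s\,|y|)$.
2. Each site is strictly closest at some point of norm less than $|y|/\sqrt s$.

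The first follows by continuity. For the second, move slightly from $y$ towards the site. Both persist under small perturbations of the sites.

Put $t_n=(-1)^n\rho_n$ and $v_n=v+t_n\beta_n$. Take the root $\epsilon a$ and the level-$n$ sites
$$t_n(m_n-v_n),\quad t_n(m_n+v_n),\quad t_nb_3^\pm,\ \dots,\ t_nb_K^\pm,\qquad\pm=(-1)^n.$$
For small $\eta$ and $\epsilon$ this is a spine: points coming from different base sites have separated directions, and those coming from the same base site have separated norms.

By property 1, $C_{n-1}$ contains the ball about $0$ of radius $\rho_{n-1}\sqrt s\,|y|=\rho_n|y|/\sqrt s$. By property 2, each of its $K$ children has nonempty interior.

If $U$ is small, (5) and a first-order expansion show that $a_n$ is strictly closer than the last $K-2$ sites throughout $U$. For the first two sites, Taylor's formula gives
$$\|z-t_n(m_n-v_n)\|_p^p-\|z-t_n(m_n+v_n)\|_p^p=2pt_n\bigl(F(z)-t_ng_{m_n,\beta_n}(z)+O(t_n^2)\bigr).$$
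This yields (4). ∎

**Caps and notches.** For small $\delta>0$, set
$$(h(z),\vartheta,q)=\begin{cases}(|z|,\ 1,\ d/2),&p=2,\\(z_1,\ \delta,\ d-1),&p\ne2.\end{cases}$$
Then $\theta=1-1/q$. Call $h(z)$ the *height* of $z$, and write $\hat z=z/h(z)$. For $\zeta\in\Sigma$ near $\mathbf 1$, we claim there is a profile $g^\zeta$ satisfying
$$g^\zeta(z)=A(z)\,|\hat z-\hat\zeta|^2+\vartheta A'(z)\bigl(h(\zeta)-\delta-h(z)\bigr)\quad\text{on }\Sigma\cap U,\tag{6}$$
where $A,A'\asymp1$.

For $p=2$, take $m=m^0$ and $\beta=|v|^2\hat\zeta/(|\zeta|-\delta)$. Then (6) follows from $\langle\hat\zeta,z\rangle=|z|-\frac12|z||\hat z-\hat\zeta|^2$.

For $p\ne2$, take $m=\sigma\zeta+\frac{\delta(\zeta_1-\delta)}{(p-1)(d-1)}e_1$ and $\beta=\delta e_1$. Then
$$g^\zeta(z)=\sigma(p-1)\sum_iv_i\zeta_iz_i^{p-2}+\delta z_1^{p-2}(\zeta_1-\delta-z_1).$$
Since $F(\hat z)=F(\hat\zeta)=0$ and $\hat z_1=\hat\zeta_1=1$,
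$$(p-1)\sum_iv_i\hat\zeta_i\hat z_i^{p-2}=\sum_{i\ge2}\Bigl[\hat\zeta_i^{p-1}-\hat z_i^{p-1}-(p-1)\hat z_i^{p-2}(\hat\zeta_i-\hat z_i)\Bigr].$$
By Taylor's formula, $\sigma$ times the $i$-th bracket is comparable to $(\hat\zeta_i-\hat z_i)^2$. Homogeneity now gives (6).

Two consequences of (6) hold for $z\in\Sigma\cap U$, with suitable constants:

- **(N)** $g^\zeta(z)\le-c\delta^2$ if $|z-\zeta|\le c\delta$.
- **(P)** $g^\zeta(z)\ge c\delta^2$ if $h(z)\le h(\zeta)-2\delta$, or if $h(z)=h(\zeta)$ and $|\hat z-\hat\zeta|\ge C\sqrt{\vartheta\delta}$.

*Proof of Proposition B.3 for $d\ge3$.* At levels not otherwise used, we take the idle profile $g_{m^0,0}$. It equals $|v|^2$ for $p=2$. For $p\ne2$, the last identity shows that it is comparable to $|\hat z-\mathbf 1|^2$ on $\Sigma\cap U$.

Fix a patch $\Sigma_0=\{t\hat z:t\in I,\ \hat z\in D\}$. Here $I$ is a compact interval, and $D$ is a closed $(d-2)$-dimensional disc in $\Sigma\cap\{h=1\}$ that misses $\hat{\mathbf 1}$. Choose the patch in the interior of $U$, and so close to $\mathbf 1$ that Lemma B.4 allows all the profiles $g^\zeta$, $\zeta\in\Sigma_0$, for small $\delta$. For small $\epsilon$, all of $\Sigma_0$ satisfies every idle constraint.

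Given a subinterval $I'\subset I$ of length $\ell$, we build a *block* on the levels $(L,2L]$. Suppose $\delta\le\ell/8$. Take heights in $I'$ spaced by $2\delta$ and at least $2\delta$ above $\min I'$. At each height, take a maximal $C\sqrt{\vartheta\delta}$-separated set of directions in $D$. The number of points obtained is at least
$$c\,\frac\ell\delta\,(\vartheta\delta)^{-(d-2)/2}=c\,\ell\,\delta^{-q}.$$
Choose $\delta=(c\ell/L)^{1/q}$, and keep $\lfloor L/2\rfloor$ of these points, in order of nonincreasing height. Give each point $\zeta$ two consecutive levels $n,n+1$, both with profile $g^\zeta$. We assume that $\delta$ is below a small constant and that $s^L\le\delta^3$.

By (P), every earlier profile of the block is at least $c\delta^2$ at $\zeta$, while its error in (4) is $O(\delta^3)$. Since $F(\zeta)=0$, we get $\zeta\in C_{n-1}$.

Now suppose $z\in C_{n+1}$ and $|z-\zeta|\le c\delta/2$, with $c$ as in (N). The constraints at levels $n,n+1$ give $|F(z)|=O(\delta^3)$, so $z$ is within $O(\delta^3)$ of $\Sigma$. By (N) and the uniform Lipschitz bound on the profiles, both right-hand sides in (4) are negative at $z$. This forces both $F(z)<0$ and $-F(z)<0$, which is impossible. Hence $\Delta_n+\Delta_{n+1}\ge c\delta/2$, and
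$$\sum_{L<n\le2L}\Delta_n\ge c\,\ell^{1/q}L^\theta.\tag{7}$$
Taking $I'=I$ and $L$ large proves the first assertion.

For the second, use blocks with $L_j=2^j$ and consecutive descending intervals of lengths $\ell_j=j^{-q}$, for $j\ge j_0$. Since $q>1$, these fit inside $I$ when $j_0$ is large. Also $\delta_j\asymp2^{-j/q}/j$ meets all the conditions on $\delta$. By (P), the points of later blocks satisfy the constraints of earlier blocks. So (7) holds for every block, and
$$\sum_nn^{-\theta}\Delta_n\ge c\sum_{j\ge j_0}\frac1j=\infty.$$
Lemma B.1 completes these spines to fields. ∎

### B.3 The Plane

Let $d=2$ and $p\notin\{1,2,\infty\}$. The cells will be squeezed onto a ray. We cut many small holes in them, followed by successively larger ones.

**Prescribing the cuts.** Let $z^0=(2,1)$ and $v=\pm(1,-2^{p-1})$, with the sign chosen so that
$$\gamma:=-\tfrac16(p-1)(p-2)\sum_iv_i^3(z_i^0)^{p-3}>0.$$
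This is possible because the sum equals $\pm(2^{p-3}-2^{3p-3})\ne0$. The function $F(z)=\sum_iv_iz_i^{p-1}$ vanishes on the ray through $z^0$. Near this ray use the coordinates
$$t=z_2,\qquad H=F(z)/(\gamma t^{p-3}),$$
and let $U=\{1/2\le t\le3,\ |H|\le c\}$.

Take the root $-\epsilon v$. The first two sites of level $n$ are $a_n=m_n-u_n$ and $b_n=m_n+u_n$, where
$$u_n=(-1)^n\rho_n\bigl(v+\rho_n^2\alpha_n(0,1)\bigr),\qquad m_n=\rho_n^2\beta_n(0,1),$$
and $\alpha_n,\beta_n$ are bounded scalars. On $U$, Taylor's formula gives
$$\frac{\|z-a_n\|_p^p-\|z-b_n\|_p^p}{2p(-1)^n\rho_n}=F+\rho_n^2\Bigl(\alpha_nt^{p-1}-(p-1)v_2\beta_nt^{p-2}-\gamma t^{p-3}+O(|F|)\Bigr)+O(\rho_n^4).$$
Thus, for any polynomials $P_n$ of degree at most two with bounded coefficients and $P_n(0)=1$, we can make this constraint read
$$H\le\rho_n^2\bigl(P_n(t)+O(\rho_n^2)\bigr)\ \ (n\text{ even}),\qquad H\ge\rho_n^2\bigl(P_n(t)+O(\rho_n^2)\bigr)\ \ (n\text{ odd}).\tag{8}$$
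Equality holds exactly on the bisector.

Fix a constant $\eta>0$ that is sufficiently small compared with $1-s$, and take $\epsilon\le\eta^2$. At odd levels use $P_n=1-4t$. An even level is either idle, with $P_n=(t-1)^2$, or cuts a *hole* with centre $\tau\in[1+\eta,1+2\eta]$ and radius $0<\mu\le\eta$:
$$P_n(t)=\frac{(t-\tau)^2-\mu^2}{\tau^2-\mu^2}.$$

**Admissibility.** Let $t_n=2+\sqrt{\rho_n}$. By the intermediate value theorem, the bisector of $a_n,b_n$ contains a point $y_n\in U$ with $t=t_n$. On $[2,2+\eta]$, all even-level polynomials are $1+O(\eta)$ and all odd-level ones are $-7+O(\eta)$. Hence $|H(y_n)|\le8\rho_n^2$, and $y_n$ satisfies all earlier inequalities (8) strictly.

For $3\le k\le K$, put site $k$ on the $\ell^p$ circle about $y_n$ through $a_n$, with Euclidean norm in $[Mk\rho_n,(Mk+1)\rho_n]$. Here $M$ is a large constant, and we avoid coincidences between sites. This defines a spine.

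Let $b$ be one of these extra sites. For $z\in U$ with $|H|\le8\rho_n^2$, expansion about $tz^0$ gives
$$\|z-a_n\|_p^p-\|z-b\|_p^p=t^{p-2}(A't-A)+O(\rho_n^3).$$
The coefficients $A,A'$ do not depend on $z$, and for large $M$,
$$A=\tfrac12p(p-1)\sum_i(b_i^2-a_{n,i}^2)(z_i^0)^{p-2}\ge\rho_n^2.$$
The difference of distances vanishes at $y_n$, so it equals $t^{p-2}A(t/t_n-1)+O(\rho_n^3)$. Since $t_n-t_{n+1}=(1-\sqrt s)\sqrt{\rho_n}$, we conclude that
$$a_n\text{ is strictly closer than the extra sites on }\{z\in U:|H|\le8\rho_n^2,\ t\le t_{n+1}\}.\tag{9}$$
By (9) at the earlier levels, $y_n$ lies in the interior of $C_{n-1}$. It is equidistant from all $K$ sites of level $n$, so all their cells have nonempty interior. Lemma B.1 applies.

*Proof of Proposition B.3 for $d=2$.* Let $I\subset[1+\eta,1+2\eta]$ be an interval of length $\ell$, and let $j_*=\lfloor\frac12\log_2L\rfloor$. Starting after level $L$, perform rounds $j=j_*,j_*-1,\dots,1$.

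Round $j$ cuts $2^{j-1}$ holes of radius $\mu=2^{-j-1}\ell$ at consecutive even levels. Their centres are the points of $I$ whose distance from $\min I$ is an odd multiple of $2^{-j}\ell$. The round ends with $T+T_0$ levels that cut no holes. Here $T$ is the least integer with $s^T\le\mu$, and the constant $T_0$ satisfies $48s^{2T_0-2}<1$.

For $L$ large in terms of $\ell$, all rounds fit in $(L,2L]$ and all radii satisfy $s^L\le\mu$. The error $O(\rho_n^2)$ in (8) at a hole is then $O(\epsilon^2\mu^2)$.

Consider a hole $(\tau,\mu)$ at level $n$, and the point $z$ with $t=\tau$ and $H=-2\mu^2\rho_n^2$. We check that $z\in C_{n+T-1}$.

- It satisfies (8) at level $n$, because $P_n(\tau)\ge-\mu^2$.
- Every other hole $(\tau',\mu')$ of this or an earlier round has $|\tau-\tau'|\ge2\mu'$, so its polynomial is at least $\mu'^2$ at $\tau$. Idle polynomials are at least $\eta^2$ there. These even levels therefore impose positive upper bounds on $H$.
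- For $m\le n+T-1$ we have $\rho_m\ge\mu\rho_n$, so $|H|\le2\rho_m^2$. The odd constraints hold since $1-4\tau\le-3$, and (9) handles the extra sites.

On the other hand, suppose a point of $C_{n+T+T_0}\cap U$ has $|t-\tau|\le\mu/2$. Level $n$ gives $H\le-\mu^2\rho_n^2/4$. The last odd level gives
$$H\ge-12s^{2T_0-2}\mu^2\rho_n^2>-\mu^2\rho_n^2/4,$$
a contradiction. Since $B(z,\mu/2)\subset U$ for small $\eta$, it follows that
$$\sum_{m=n+T}^{n+T+T_0}\Delta_m\ge\mu/2.$$
Each level belongs to at most $T_0+1$ of these windows. Every round thus contributes at least $c\ell$, and
$$\sum_{L<n\le2L}\Delta_n\ge c\,\ell\log L.$$
Taking $\ell=\eta$ proves the first assertion.

For the second, use disjoint intervals of lengths $\ell_i$, and sufficiently large depths $L_i$ with $L_{i+1}\ge2L_i$ and $\ell_i\log L_i\ge1$. Each hole centre is at least $2\mu$ from the endpoints of its interval, so the checks above remain valid. Hence $\sum_n\Delta_n=\infty$. ∎

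## C Proofs of Theorems 4.1 and 4.3

*Proof of Theorem 4.1.* For $p=2$, the upper bound in (a) follows from Theorem 4.2(ii) and Hölder's inequality. For the other norms, insert Theorem 4.2(i) or (iii) into
$$\sum_{n\le L}\Delta_n\le\int_0^{2R}\min\{L,N(\delta)\}\,d\delta.$$
If $\nu>\theta$, then (1) and a dyadic decomposition give
$$d_H(Y_L,X_\nu)\le C\sum_{j\ge0}(2^jL)^{-\nu}\Lambda(2^{j+1}L)\le C_\nu L^{-\nu}\Lambda(L).$$
Here, and in (b), the constants also depend on $\nu$. Each $Y_L$ is finite, so $X_\nu$ is totally bounded and hence compact.

All our examples have distinct centres, so (1) is an equality for them. Lemma B.2 gives the lower bounds in (a) and (b) when $\Lambda$ is bounded or $L$ lies in a bounded range. Proposition B.3 gives them otherwise.

If $\Lambda$ is bounded, then $\theta=0$, and Lemma B.2 gives $d_H(Y_L,X_0)\ge c$ for all $L$. The sets $Y_L$ increase and have dense union, so this also rules out compactness. If $\Lambda$ is unbounded, Proposition B.3 gives a branch of infinite length for every $\nu\le\theta$. ∎

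*Proof of Theorem 4.3.* The Euclidean profiles in Appendix B.2 are positive multiples of $1-\langle y_n,z\rangle$, with $y_n$ bounded and orthogonal to $e=v/|v|$. The proof of Proposition B.3 is unchanged if each profile is multiplied by a factor in $[c,C]$. It therefore suffices to realize (4) up to such factors.

For a function $\xi:\mathbb R\to e^\perp$ with $|\xi|\le1$, set
$$r_k(x)=\epsilon k\bigl(e+\xi(\langle e,x\rangle)\bigr).$$
Level-$n$ siblings are at least $\rho_n$ apart. All descendants of a level-$n$ centre lie within $2Ks\rho_n/(1-s)<\rho_n/4$ of it. So the ball of radius $\rho_n/4$ about a level-$n$ centre lies within $\rho_m/2$ of its level-$m$ ancestor for each $m\le n$. This ball is therefore contained in the cell, and the field is admissible. All centres are distinct, since sibling subtrees are disjoint and $\langle e,\cdot\rangle$ increases along branches.

Follow child $1$ at even levels and child $K$ at odd levels. The numbers $\pi_n=\langle e,a_n\rangle$ do not depend on $\xi$. Choose $\pi_0$ so that $\pi_n\uparrow0$. Then
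$$\pi_n-\pi_{n-1}\ge\rho_n,\qquad\gamma_n:=\tfrac12+(-1)^n\pi_n/\rho_n\in[\tfrac14,\tfrac34].$$
Set $\xi(\pi_{n-1})=\xi_n:=(-1)^n\gamma_n\rho_ny_n$. Interpolate linearly, extend constantly to the left, and put $\xi=0$ on $[0,\infty)$. Then $\xi$ is $C$-Lipschitz, and $|\xi|\le1$ for small $\epsilon$. Since $r$ is invariant under translations by $e^\perp$, we may choose the root so that $a_n\to0$.

The siblings are collinear and the branch always takes an extreme one. Its level-$n$ constraint is therefore the single half-space
$$(-1)^n\langle e+\xi_n,z-m_n\rangle\le0,\qquad m_n=a_n+\tfrac12(-1)^n\rho_n(e+\xi_n).$$
Since $|m_n|=O(\rho_n)$, this reads
$$(-1)^n\langle e,z\rangle\le\gamma_n\rho_n\bigl(1-\langle y_n,z\rangle+O(\rho_n)\bigr),$$
as required.

Finally, $r$ has the form in [1, Proposition 3.2], with reference packing $(\epsilon ke)_{k\le K}$, all singular values equal to $|e+\xi|$, and
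$$A_1=\frac{\arctan|\xi|}{|\xi|}\,(\xi e^\top-e\xi^\top),\qquad A_2=0.$$
These are Lipschitz functions of $x$, as required in [1, Proposition B.1]. ∎
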